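# The Entropy Exponent of Input Convex ReCU Networks Grows with Depth up to the Dimension and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brenier GAN generates samples with the gradient of a convex neural network with activation $\mathtt{ReCU}(t)=\max\{0,t\}^3$. Its sample error has been controlled by fixing the architecture and bounding a Hölder norm. We ask how large the hypothesis space becomes if convexity is imposed through the signs of the weights, while the width and the size of the weights are left free. We prove that input convex ReCU networks with $L$ hidden layers that are bounded near $[0,1]^d$ have $L^2$ metric entropy $\varepsilon^{-\gamma(d,L)+o(1)}$, where
$$\gamma(d,L)=\frac{2d}{d+7-\gamma(d-1,L-1)},\qquad \gamma(0,L)=\gamma(d,0)=0 .$$
This exponent increases strictly up to $L=d$ and is constant from there on, even for unbounded depth. We also determine the exponents for the generators and their Jacobians. All of them are smaller than $2$. The same formulas hold for ReCU networks with $\ell^1$-bounded signed weights, which extends the known exponent for one hidden layer to every depth. As applications, we obtain a sample error of order $n^{-1/2}$ uniformly over all generator architectures, and the minimax exponent for recovering the generator from noisy evaluations.

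**Keywords:** Brenier potential • input convex neural networks • metric entropy • sample error.

## 1 Introduction

Many generative models learn a map that transports a simple source distribution to the distribution of the data. By Brenier's theorem [2], this map can be sought among gradients of convex functions. The amount of data needed to learn it depends on the size of the hypothesis space, which is measured by its metric entropy.

Drygala, Gottschalk, Kruse, Martin and Mütze [1] develop a learning theory for such gradient generators. They use ReCU activation so that the potential has a Lipschitz Hessian, and they promote convexity by a penalty. Their sample error tends to zero for a fixed architecture under a bound on the $C^{2,1}$ norm. They also discuss input convex networks [3], which are convex because the weights between hidden layers are nonnegative.

Here we combine this sign constraint with the cubic activation and remove the restrictions on capacity. *How large is the set of all bounded input convex ReCU networks, and how does its size depend on the depth?* With ReLU or softplus activation and unbounded depth, one approximates every convex function [4, 5, 6], and the entropy is of order $\varepsilon^{-d/2}$ [7, 8]. For ReCU, our main result (Theorem 1) gives the exponent
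$$\gamma(d,L)=\cfrac{2d}{d+7-\cfrac{2(d-1)}{d+6-\cfrac{2(d-2)}{d+5-\ddots}}}\,,$$
where the continued fraction has $\min\{d,L\}$ levels. For $d=3$ it equals $3/5$ with one hidden layer, $27/43$ with two, and $105/167$ with three or more.

The first step of the proof shows that a bounded input convex ReCU network can be rewritten locally with bounded weights. The recursion then has the following origin. At resolution $\delta$, a neuron differs from a piecewise cubic polynomial mainly along the zero set of its input, and this difference has $L^2$ norm $\delta^{7/2}$. Describing the zero set is a problem with one dimension and one layer less. It costs $\delta^{-\gamma'}$ bits, where $\gamma'=\gamma(d-1,L-1)$. With $\delta^{-d}$ bits one can therefore sample $\delta^{\gamma'-d}$ neurons, which leaves an error of $\delta^{(d+7-\gamma')/2}$. The main difficulty is that the zero sets and their repeated intersections can be singular. We handle this with a class of thin sets that is stable under intersection.

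The closest earlier result is due to Siegel and Xu [9]. They determine the entropy of $\ell^1$-bounded networks with one hidden layer and activation $t_+^k$, which for $k=3$ gives the exponent $\gamma(d,1)=2d/(d+7)$. For deep networks, the covering bounds in [10, 11] have exponent $2$. Like the size-independent estimates in [12], they assume bounds on the weights. The Hölder bound used in [1] gives the exponent $d/3$ on its own. We are not aware of matching bounds for these classes with two or more hidden layers in dimension $d\ge2$. Depth and architecture of input convex ReLU networks are studied in [13, 14] from the viewpoint of exact representation.

Several of our tools are borrowed. We use Maurey's sampling argument [15] in its chained form [16]; its combination with local polynomial approximation follows the spirit of [9]. Counting by singular values is in the tradition of Yomdin [17]. The lower bound uses a ridgelet estimate as in [18] and the smoothing argument behind Pisier's $K$-convexity bound [19, 20].

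Section 2 fixes the notation. Section 3 proves the upper and lower bounds and combines them in the main theorem. Section 4 gives the statistical consequences, and Section 5 concludes.

## 2 Notation and background

### 2.1 General notation

We write $Q=[0,1]^d$, $\sigma(t)=t_+^3$ and $\|f\|_E=\sup_E|f|$. The set $\operatorname{aco}\mathcal G$ consists of the finite sums $\sum\lambda_kg_k$ with $g_k\in\mathcal G$ and $\sum|\lambda_k|\le1$. The entropy $H(\mathcal G,\|\cdot\|,\varepsilon)$ is the logarithm of the least number of classes of diameter at most $\varepsilon$ into which $\mathcal G$ can be split. The *cost* of a partition is the logarithm of its number of classes. Lebesgue and Sobolev norms are taken on $Q$.

A *scale* is a number $\delta=2^{-k}$ with $k\in\mathbb N_0$. The *$\delta$-cells* are the dyadic cubes of side $\delta$, taken half-open so that they partition $Q$. Constants $c,C>0$ depend only on $d$ and the depth unless stated otherwise. We write $X\lessapprox Y$ for $X\le C\log^C(2/\delta)\,Y$.

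### 2.2 Classes of neural networks

Let $\mathcal N_0$ be the set of affine functions on $\mathbb R^d$. Let $\mathcal N_L$ consist of all finite sums
$$\ell+\sum_kc_k\,\sigma(u_k),\qquad \ell\in\mathcal N_0,\quad c_k\ge0,\quad u_k\in\mathcal N_{L-1}.$$
These are the input convex networks of [3] with $L$ hidden layers, ReCU activation and arbitrary width. We also need networks on $Q$ with bounded signed weights:
$$\mathcal B_0=\operatorname{aco}\{1,x_1,\dots,x_d\},\qquad \mathcal B_L=\operatorname{aco}\big(\mathcal B_0\cup\{\sigma(v)/6:v\in\mathcal B_{L-1}\}\big).$$
Both families increase with $L$. For $L=\infty$ we take their unions and put $\infty-1=\infty$. Our hypothesis space of potentials is
$$\mathcal F_{d,L}=\{\phi\in\mathcal N_L:\ |\phi|\le1\text{ on }[-1,2]^d\}.$$

Every $v\in\mathcal B_\infty$ is of class $C^{2,1}$. Its derivatives of order $0,1,2,3$ along vectors in $[-1,1]^d$ are bounded by $1,1,2,14$, because the chain rule shows that $v\mapsto\sigma(v)/6$ preserves these four bounds. We use them without further mention.

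Put $R_u(x,y)=u(y)-u(x)-\langle\nabla u(x),y-x\rangle$ and $B(t_0,t)=\sigma(t)-\sigma(t_0)-\sigma'(t_0)(t-t_0)\ge0$. Then
$$R_{\sigma(u)}(x,y)=B(u(x),u(y))+\sigma'(u(x))\,R_u(x,y).\tag{1}$$

### 2.3 The exponents

Set $\gamma(0,L)=\gamma(i,0)=0$. For $i\ge1$ and $1\le L\le\infty$, define
$$a(i,L)=\frac{i+7-\gamma(i-1,L-1)}2,\qquad \gamma(i,L)=\frac{i}{a(i,L)} .$$
By induction, $\gamma(i,L)<2$ and $a(i,L)>(i+5)/2$. We also put $a(0,L)=3$.

## 3 Entropy of input convex ReCU networks

### 3.1 Convexity bounds the weights

**Proposition 1.** *There is a scale $r=r(d)$ such that, for all $L$, all $\phi\in\mathcal F_{d,L}$ and all $x\in Q$, the function $Q\ni z\mapsto\phi(x+rz)$ belongs to $2\mathcal B_L$.*

*Proof.* Put $\theta=2dr\le1/2$ and $m(u)=\max_{j,\pm}u(x\pm e_j)-u(x)$. We show by induction on $L$ that
$$u(x+r\,\cdot)-u(x)\in\theta\,m(u)\,\mathcal B_L\qquad\text{for all }u\in\mathcal N_L.$$
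This suffices, since $m(\phi)\le2$.

Convexity gives $|\partial_ju(x)|\le m(u)$. Hence the linear Taylor term lies in $\frac\theta2m(u)\mathcal B_0$, which settles $L=0$. For $L\ge1$, iterating (1) gives
$$R_u(x,y)=\sum_kc_kB(u_k(x),u_k(y)),\qquad c_k\ge0,\quad u_k\in\mathcal N_{L-1}.$$
Write $t_k=u_k(x)$ and $m_k=m(u_k)$. Summation over the $2d$ points $y=x\pm e_j$ yields
$$\sum_kc_kB(t_k,t_k+m_k)\le2d\,m(u).$$
By induction, $u_k(x+r\,\cdot)=t_k+\theta m_kv_k$ with $v_k\in\mathcal B_{L-1}$. We claim that, with an absolute constant $C$,
$$B(t,t+\theta mv)\in C\theta^2B(t,t+m)\,\mathcal B_L\qquad(t\in\mathbb R,\ m\ge0,\ v\in\mathcal B_{L-1}).$$
The case $m=0$ is trivial, and by homogeneity we may take $m=1$.

- If $t\le-\theta$, the left side vanishes.
- If $|t|<\theta$, then $\sigma(t+\theta v)=8\theta^3\sigma((t/\theta+v)/2)$. The left side lies in $52\theta^3\mathcal B_L$, while $B(t,t+1)\ge1/8$.
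- If $t\ge\theta$, the left side is $3t\theta^2v^2+\theta^3v^3$, while $B(t,t+1)=3t+1$. Here we use $v^3=\sigma(v)-\sigma(-v)$ and $3v^2=4\sigma(\frac{1+v}2)+4\sigma(\frac{1-v}2)-1$.

Thus $R_u(x,x+r\,\cdot)\in2Cd\theta^2m(u)\mathcal B_L$. The induction closes if $4Cd\theta\le1$. ∎

### 3.2 Thin sets

Let $0\le i\le d$. A *profile of dimension $i$* is a nonincreasing list $s=(s_1,\dots,s_{d-i})$ whose entries are scales or zero. For $0<\rho\le1$, set
$$N_s(\rho)=\rho^{-i}\prod_{l}\max\{s_l,\rho\}^{-1}.$$
Then $N_s(1)=1$, and $\rho^iN_s(\rho)$ is nonincreasing in $\rho$.

We call $E\subseteq Q$ *$(s,\delta)$-thin* if for each $x\in E$ there is a map $V_x\in(\mathcal B_\infty)^{d-i}$ with two properties:

- every component of $V_x$ is at most $\delta^2$ in absolute value on all of $E$;
- the $l$-th largest singular value of $\nabla V_x(x)$ is at least $s_l$, for every $l$.

Thinness passes to subsets and to larger $\delta$. The cube $Q$ is thin for the empty profile, which has dimension $d$.

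**Lemma 2.** *Let $E$ be $(s,2\delta)$-thin and let $\rho\ge\delta$ be scales. Every $\rho$-cell contains at most $CN_s(\delta)/N_s(\rho)$ $\delta$-cells that meet $E$.*

*Proof.* Cut $[\delta,\rho]$ at the entries of $s$ into at most $d+1$ intervals $[\delta_1,\rho_1]$. Fix one of them, and let $l$ be the number of entries that are at least $\rho_1$. Then $N_s(\delta_1)/N_s(\rho_1)=(\rho_1/\delta_1)^{d-l}$. It suffices to prove the assertion for $\delta_1,\rho_1$ and multiply.

Split a $\rho_1$-cell into $C$ convex pieces of diameter at most $\rho_1/(4\sqrt d)$. Let $x,y,y'\in E$ lie in one piece. Let $P$ project onto the first $l$ right singular vectors of $\nabla V_x(x)$. The bound on second derivatives gives
$$\rho_1\|P(y-y')\|\le\|\nabla V_x(x)(y-y')\|\le C\delta^2+\tfrac12\rho_1\|y-y'\|.$$
Hence $\|y-y'\|\le2\|(\mathrm{Id}-P)(y-y')\|+C\delta_1$. Since $\mathrm{Id}-P$ has rank $d-l$, the part of $E$ in this piece meets at most $C(\rho_1/\delta_1)^{d-l}$ cells of side $\delta_1$. ∎

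For an $(s,\delta)$-thin set $E$ we use the norm
$$\|f\|_{E,s,\delta}=\max\Big\{\Big(\frac1{N_s(\delta)}\sum_I\|f\|_{E\cap I}^2\Big)^{1/2},\ \delta\|f\|_E\Big\},$$
where $I$ runs over the $\delta$-cells meeting $E$. We abbreviate it by $\|f\|_*$ when $E,s,\delta$ are fixed. Lemma 2 gives $\|f\|_*\le C\|f\|_E$.

Subdivide each cell a bounded number of times and round the coefficients of the quadratic Taylor polynomials. For every fixed $c_0>0$, this gives
$$H(\mathcal B_\infty,\|\cdot\|_E,c_0\delta^3)\lessapprox N_s(\delta).\tag{2}$$

The next lemma is the form of Maurey's argument that we need.

**Lemma 3.** *Let $|E|\le\delta^{-C}$ and $\varepsilon\ge\delta^C$. Suppose that $\|g\|_*\le\min\{C,D\}$ for all $g\in\mathcal G$, and that $t^2H(\mathcal G,\|\cdot\|_*,t)\le D^2$ for all $t\ge\varepsilon$. Then*
$$H(\operatorname{aco}\mathcal G,\|\cdot\|_*,4\varepsilon)\lessapprox D^2/\varepsilon^2 .$$

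*Proof.* Apply the maximal inequality for sub-Gaussian variables on each cell and on $E$. For independent random signs it gives $\mathbb E\|\sum\pm f_k\|_*^2\lessapprox\sum\|f_k\|_*^2$.

Choose nets of $\mathcal G$ with radii $\varepsilon,2\varepsilon,4\varepsilon,\dots$, ending with the net $\{0\}$. Up to an error $\varepsilon$, each $g$ is a sum of $J\lessapprox1$ increments between consecutive nets. At radius $t\le D$ there are at most $\exp(2D^2/t^2)$ increments, each of norm at most $3t$.

By random sampling and symmetrization, every absolutely convex combination of these increments is within $\varepsilon/J$ of an average of $\lessapprox t^2/\varepsilon^2$ signed increments or zeros. The logarithm of the number of such averages is $\lessapprox D^2/\varepsilon^2$. Summing over the levels gives a $2\varepsilon$-net of the required size. ∎

### 3.3 A local decomposition

Fix $L\ge1$, a small scale $\delta$ and a finite $(s,\delta)$-thin set $E$, where $s$ has dimension $i\ge1$. Choose $x_I\in E\cap I$ for each $\delta$-cell meeting $E$, and write $\bar y=x_I$ for $y\in E\cap I$. Let $\mathcal P_k$ denote the functions that are polynomials of degree at most $k$ on each cell.

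For $v\in\mathcal B_{L-1}$ and $y\in E\cap I$, define
$$M_I(v)=\|v_+\|_{E\cap I}+\|(-v)_+\|_{E\cap I},\qquad \chi_v(y)=\frac{\|v_+\|_{E\cap I}}{\max\{M_I(v),\delta^{4/3}\}},$$
$$\Delta_v(y)=v(y)-v(\bar y),\qquad S_v(y)=B(v(\bar y),v(y))-\chi_v\big(3v(\bar y)\Delta_v^2+\Delta_v^3\big).$$

We call $I$ *small* for $v$ if $M_I(v)<\delta^{4/3}$. We call it *crossed* by $v$ if it is not small and $v$ takes both signs on $E\cap I$. In either case $I$ is *active* for $v$, and $M_I(v)\le\delta$. On all other cells $S_v=0$.

Let $v,w\in\mathcal B_{L-1}$ and $e_I=\|v-w\|_{E\cap I}$. On $E\cap I$ we have
$$|\chi_v-\chi_w|\le\frac{3e_I}{\max\{M_I(v),M_I(w),\delta^{4/3}\}}.$$
It follows that $|S_v-S_w|\le C\max\{M_I(v),M_I(w)\}^2e_I$. Also $|S_v|\le CM_I(v)^3$. Let $M$ be the largest value of $M_I$ among those of $v,w$ for which $I$ is active, with $M=0$ if there are none. Distinguishing $e_I\le M$ from $e_I>M$, we obtain
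$$\|S_v-S_w\|_{E\cap I}\le CM^2\min\{M,e_I\}.\tag{3}$$

Let $\Pi$ be the set of finite products of functions $\frac34v_+^2$ with $v\in\mathcal B_{L-1}$, including the empty product. A product of $k$ factors is at most $(3/4)^k$. It changes by at most $2k(3/4)^k\eta\le3\eta$ if each $v$ changes by at most $\eta$. Therefore, for $0<\eta\le1$,
$$H(\Pi,\|\cdot\|_E,3\eta)\le C\log(2/\eta)\big(1+H(\mathcal B_{L-1},\|\cdot\|_E,\eta)\big).\tag{4}$$

The following functions on $E$ are called *elementary*:
$$p(\bar y),\quad v(\bar y),\quad\chi_v,\quad\Delta_v/\delta,\quad S_v/\delta^3\qquad(p\in\Pi,\ v\in\mathcal B_{L-1}).$$
They are uniformly bounded. The last four depend on $v$ with Lipschitz constant $C\delta^{-4/3}$ for $\|\cdot\|_E$.

**Lemma 4.** *Let $\mathcal S=\{p(\bar y)S_v:p\in\Pi,\ v\in\mathcal B_{L-1}\}$. Let $\mathcal R$ be the set of products of at most $C$ elementary functions. Then, on $E$,*
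$$\mathcal B_L\subseteq\mathcal P_3+\operatorname{aco}\mathcal S+C\delta^4\operatorname{aco}\mathcal R .$$
*The polynomial part has uniformly bounded coefficients.*

*Proof.* By (1), $R_{\sigma(v)/6}=\frac16B(v(x),v(y))+\frac23\cdot\frac34v_+^2(x)R_v$. Induction on the depth shows that every $u\in\mathcal B_L$ satisfies
$$R_u(\bar y,y)=\sum_k\lambda_k\,p_k(\bar y)\Big(S_{v_k}+3\chi_{v_k}v_k(\bar y)\Delta_{v_k}^2+\chi_{v_k}\Delta_{v_k}^3\Big),\tag{5}$$
with $\sum|\lambda_k|\le1$, $p_k\in\Pi$ and $v_k\in\mathcal B_{L-1}$, all independent of the cell.

Write $[\delta^j]$ for $C\delta^j$ times an absolutely convex combination of products of boundedly many elementary functions. For $v\in\mathcal B_{L-1}$, write $\Delta_v=\ell_v+R_v$ with $\ell_v\in\mathcal P_1$. Formula (5) gives $R_v=[\delta^2]$, and so $\ell_v=[\delta]$. Hence
$$\Delta_v^2\in\mathcal P_2+[\delta^3],\qquad \Delta_v^3\in\mathcal P_3+[\delta^4].$$
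Inserting this in (5) improves the first conclusion to $R_v\in\mathcal P_2+[\delta^3]$. Consequently,
$$\Delta_v^2=\ell_v^2+2\ell_vR_v+R_v^2\in\mathcal P_3+[\delta^4].$$
A final application of (5) proves the inclusion. Each step preserves boundedness of the polynomial coefficients. ∎

We next show that the crossed cells form a thin set of one dimension less.

**Lemma 5.** *To each $w\in\mathcal B_{L-1}$ and each cell $I$ crossed by $w$, one can assign a* type *$(\tau,s')$. Here $\tau\le\delta$ is the scale with $\tau/2<M_I(w)\le\tau$, and $s'$ is a profile of dimension $i-1$. The number of types is $\lessapprox1$, and the following hold.*

*(a) $N_{s'}(\delta)\le C\delta^2\tau^{-1}N_s(\delta)$.*

*(b) Throughout $I$, the $l$-th singular value of $\nabla(V_{x_I},w)$ is at least $s_l'$.*

*(c) For fixed $w$ and $\rho\ge\delta$, every $\rho$-cell contains at most $CN_{s'}(\delta)/N_{s'}(\rho)$ cells of this type.*

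*Proof.* Put $x=x_I$, $V=V_x$ and $W=(V,w)$. Let $s_l'$ be the largest number in $\{0,\delta,2\delta,4\delta,\dots,1\}$ for which (b) holds. This gives the bound on the number of types.

There is $y\in E\cap I$ with $|w(y)-w(x)|\ge\tau/4$. Put $h=y-x$. Since $\tau\ge\delta^{4/3}$ and $\delta$ is small, Taylor's formula gives
$$|\langle\nabla w(x),h\rangle|\ge\tau/8,\qquad \|\nabla V(x)h\|\le C\delta^2 .$$
Consider the rows of the block matrix $(\nabla W(x)\mid\delta\,\mathrm{Id})$. The vector $(h,-\nabla V(x)h/\delta,0)$ has length at most $C\delta$ and is orthogonal to all rows except the last. Its scalar product with the last row has absolute value at least $\tau/8$. The last row therefore has distance at least $c\tau/\delta$ from the span of the others.

Let $\varsigma_l$ and $\varsigma_l'$ be the singular values of $\nabla V(x)$ and $\nabla W(x)$. Comparing Gram determinants, we get
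$$\prod_{l\le d-i+1}(\varsigma_l'^2+\delta^2)^{1/2}\ge\frac{c\tau}{\delta}\prod_{l\le d-i}(\varsigma_l^2+\delta^2)^{1/2}.$$
The singular values are at most $\sqrt d$ and vary by at most $C\delta$ on $I$. Hence $\max\{s_l',\delta\}\ge c(\varsigma_l'^2+\delta^2)^{1/2}$, and (a) follows.

For (c), choose in each cell $I$ of the given type a zero $z_I$ of $w$ on a segment joining two points of $E\cap I$. By the bound on second derivatives, every component of every $V_x$, $x\in E$, is at most $2\delta^2$ in absolute value at these zeros. By (b), the set $\{z_I\}$ is $(s',2\delta)$-thin. Lemma 2 applies. ∎

### 3.4 The upper bound

**Proposition 6.** *Let $0\le i\le d$, $1\le L\le\infty$ and $a=a(i,L)$. Uniformly over profiles $s$ of dimension $i$ and $(s,\delta)$-thin sets $E$,*
$$H(\mathcal B_L,\|\cdot\|_{E,s,\delta},\delta^a)\le\delta^{-o(1)}N_s(\delta).\tag{6}$$
*If $i=d$, $E=Q$ and $\varepsilon\ge\delta^a$, there is moreover a partition of $\mathcal B_L$ of cost at most $\delta^{-o(1)}\delta^{2a-d}\varepsilon^{-2}$ such that the difference of any two members of a class is within $\varepsilon$ of $\mathcal P_3$ in this norm.*

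*Proof.* We use induction on $i$. The case $i=0$ follows from (2). Let $i\ge1$ and put
$$\gamma'=\gamma(i-1,L-1),\qquad A=\delta^iN_s(\delta)\ge1,\qquad \vartheta=\frac{a-2}{a-1}<1 .$$
Let $K(\delta)$ be the supremum, over $s$ and $E$, of the left side of (6) divided by $N_s(\delta)$. It is finite by the Arzelà–Ascoli theorem. Let $K'$ be the corresponding function for $(i-1,L-1)$, with $K'=0$ if $L=1$. We shall prove for small $\delta$ that
$$K(\delta)\lessapprox\Lambda:=1+\max_{\rho\ge\delta^\vartheta/2}K(\rho)+\max_{\rho\ge\delta}K'(\rho).\tag{7}$$

Replace $E$ by a subset with at most $\delta^{-C}$ points that is $\delta^{a+1}$-dense in each $E\cap I$. The networks and the polynomials of Lemma 4 are uniformly Lipschitz on cells, so this changes all errors by $O(\delta^{a+1})$ only.

*Step 1: a rough uniform bound.* Put $\beta=2i/(i+3)$ if $L\ge2$, and $\beta=0$ if $L=1$. We claim that
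$$H(\mathcal B_{L-1},\|\cdot\|_E,\eta)\lessapprox\Lambda A\eta^{-\beta}\qquad(\delta^{a-2}\le\eta\le1).\tag{8}$$
For $L=1$ this holds because $\mathcal B_0$ is finite-dimensional. Otherwise choose the scale $\rho$ with $\rho^{a-1}\le\eta<(2\rho)^{a-1}$. Then $\rho\ge\delta^\vartheta/2>\delta$. Since $\mathcal B_{L-1}\subseteq\mathcal B_L$, the left side of (8) is at most $K(\rho)N_s(\rho)\le\Lambda A\rho^{-i}$. Now use $i/(a-1)\le\beta$.

For $L\ge2$, put $a'=a(i-1,L-1)$. We need the inequalities
$$\tfrac43\beta\le1+\gamma',\qquad \tfrac12a'(2-\beta)\ge2-\gamma'.\tag{9}$$
Since $\gamma'\ge2(i-1)/(i+6)$, the first follows from $i^2-9i+36\ge0$. For $i\ge2$ we have $a'\ge(i+4)/2$, and the second follows from $3i^2+2i-12\ge0$. For $i=1$ it reads $9/4\ge2$. The first inequality also holds for $L=1$.

*Step 2: describing a neuron near its own zero set.* Fix a type $(\tau,s')$. Let $\mathcal C(w)$ be the set of cells of this type crossed by $w$. For $\delta^{a-2}\le\eta\le\tau$, we construct a partition of $\mathcal B_{L-1}$ with
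$$\eta^2\cdot\mathrm{cost}\lessapprox\Lambda A\,\delta\,\tau^{1-\gamma'},\tag{10}$$
such that any $v,w$ in one class satisfy
$$\sum_{I\in\mathcal C(w)}e_I^2\le C\eta^2N_{s'}(\delta),\qquad \max_{I\in\mathcal C(w)}e_I\le\frac{\eta}{\sqrt\tau}.\tag{11}$$

If $L=1$ or $\eta\le(4\sqrt\tau)^{a'}$, use the partition from (8). Lemma 5(c) gives (11). We have $\eta^{2-\beta}\le C\tau^{2-\gamma'}$, trivially for $L=1$ and by (9) otherwise. Since $\tau\le\delta$, this gives (10).

In the remaining case, choose the scale $\rho_*$ with $\rho_*^{a'}\le\eta<(2\rho_*)^{a'}$. Then $\rho_*>2\sqrt\tau\ge\delta$. For $\mathcal W\subseteq\mathcal B_{L-1}$, let
$$E(\mathcal W)=\bigcup_{w\in\mathcal W}\ \bigcup_{I\in\mathcal C(w)}E\cap I .$$
Call $\mathcal W$ *$\rho$-good* if all its members are at most $\rho^2$ in absolute value on $E(\mathcal W)$. If this holds with $\rho\ge\delta$, then $E(\mathcal W)$ is $(s',\rho)$-thin by Lemma 5(b).

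The whole class is $1$-good. Suppose that $\mathcal W$ is $\rho$-good and $\rho\ge2\rho_*$. By (2), we can split it at cost $\lessapprox N_{s'}(\rho)$ into classes $\mathcal W'$ of diameter at most $\rho^3/8$ on $E(\mathcal W)$. At each point of $E(\mathcal W')$, some member of $\mathcal W'$ has absolute value at most $\tau$. All members are therefore bounded there by $\rho^3/8+\tau\le\rho^2/4$. Thus $\mathcal W'$ is $\rho/2$-good.

We repeat this until all classes are $\rho_*$-good. By the definition of $K'$, we can then split each class $\mathcal W$ into classes of diameter at most $\rho_*^{a'}$ for $\|\cdot\|_{E(\mathcal W),s',\rho_*}$. By Lemma 5(a) and $(i-1)/a'=\gamma'$, the total cost is
$$\lessapprox\Lambda N_{s'}(\rho_*)\le\Lambda\,\delta^{i-1}N_{s'}(\delta)\,\rho_*^{-(i-1)}\le C\Lambda A\,\frac\delta\tau\,\eta^{-\gamma'}.$$
This proves (10), since $\eta\le\tau$ and $\gamma'<2$. Grouping the cells of $\mathcal C(w)$ by $\rho_*$-cells and using Lemma 5(c) proves the first part of (11). The second follows from $e_I\le\rho_*^{a'-1}\le\eta/\sqrt\tau$.

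*Step 3: the entropy of $\mathcal S$ and $\mathcal R$.* By Lemma 5, the cells of one type contribute at most $C\delta\tau^{5/2}$ to $\|S_v\|_*$. The small cells contribute at most $C\delta^4$. Hence $\|S_v\|_*\lessapprox\delta^{7/2}$.

Let $t\ge\delta^{a+1/2}$. We partition $\mathcal S$ and $\delta^4\mathcal R$ into classes of $\|\cdot\|_*$-diameter $\lessapprox t$, with
$$t^2\cdot\mathrm{cost}\lessapprox\Lambda A\delta^{7-\gamma'}.\tag{12}$$
To do so, we apply the common refinement of the following partitions to each factor. In every case $\eta\ge t\delta^{-5/2}\ge\delta^{a-2}$.

(i) *Regular terms and small cells.* If $t<\delta^4$, apply (8) and (4) with $\eta=t\delta^{-8/3}$. Within a class, elements of $\delta^4\mathcal R$ then vary by at most $Ct$. The right side of (3) is also at most $Ct$ whenever $M<\delta^{4/3}$. By (9),
$$t^2\cdot\mathrm{cost}\lessapprox\Lambda A\,t^{2-\beta}\delta^{8\beta/3}\le\Lambda A\delta^{8-4\beta/3}\le\Lambda A\delta^{7-\gamma'}.$$
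If $t\ge\delta^4$, these terms are $O(t)$ without any partition.

(ii) *Crossed cells.* For each type, put $\eta=t/(\delta\tau^{3/2})$. If $\eta>\tau$, its contribution is already $O(t)$. Otherwise apply Step 2. In (3), attribute a cell to whichever of $v,w$ determines $M$. By (11) and Lemma 5(a), the cells attributed to this type contribute at most $C\delta\tau^{3/2}\eta=Ct$ to each of the two parts of $\|S_v-S_w\|_*$. By (10),
$$t^2\cdot\mathrm{cost}\lessapprox\Lambda A\delta^3\tau^{4-\gamma'}\le\Lambda A\delta^{7-\gamma'}.$$

(iii) *Coefficients.* If $\eta=t\delta^{-7/2}<1$, partition $\Pi$ by (4) and (8) at this accuracy. Otherwise no partition is needed. Replacing $p$ within its class changes $p(\bar y)S_v$ by $\lessapprox t$, and $t^2\cdot\mathrm{cost}\lessapprox\Lambda A\delta^7$.

Since there are $\lessapprox1$ types, (12) follows.

*Step 4: conclusion.* Apply Lemma 3 to both hulls in Lemma 4, with $D^2\lessapprox\Lambda A\delta^{7-\gamma'}$. For every $\varepsilon\ge\delta^a/4$, we obtain a partition of $\mathcal B_L$ of cost
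$$\lessapprox\Lambda A\delta^{7-\gamma'}\varepsilon^{-2}\tag{13}$$
in whose classes the nonpolynomial parts differ by at most $\varepsilon$. For $\varepsilon=\delta^a/4$, this cost is $\lessapprox\Lambda N_s(\delta)$, because $2a=i+7-\gamma'$. The polynomial parts form a bounded set in a space of dimension at most $CN_s(\delta)$. They can be partitioned to the same accuracy at cost $\lessapprox N_s(\delta)$. This proves (7).

Fix $\kappa>0$. By induction on $i$, we have $K'(\rho)\le C_\kappa\rho^{-\kappa/2}$. Suppose that $K(\rho)\le C^*\rho^{-\kappa}$ for all scales $\rho>\delta$, where $C^*\ge1$. Since $\vartheta<1$, inequality (7) gives the same bound at $\delta$, provided $\delta$ is below a threshold independent of $C^*$. Choose $C^*$ to cover the finitely many larger scales. Thus $K(\delta)\le\delta^{-o(1)}$, which is (6). The second assertion now follows from (13). ∎

**Proposition 7.** *Let $a=a(d,L)$. Each of $\mathcal B_L$ and $\mathcal F_{d,L}$ has a partition of cost at most $\delta^{-d-o(1)}$ such that every difference $f$ of two members of a class satisfies*
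$$\|f\|_{W^{j,2}}\le C\delta^{a-j}\quad(j=0,1,2),\qquad \|\nabla f\|_Q\le C\delta^{a-2}.$$

*Proof.* By Proposition 1, applied on each $r$-cell, it suffices to treat $\mathcal B_L$. Put $\varepsilon_\rho=\rho^{a-d/2}\delta^{d/2}$. Use (6) at scale $\delta$. At every scale $\rho\in[\delta^a/2,\delta)$, use the second part of Proposition 6 with accuracy $\varepsilon_\rho\ge\rho^a$. The common refinement has cost at most $\delta^{-d-o(1)}$.

For a difference $f$, we obtain functions $P_\rho$ that are cubic on $\rho$-cells, with $P_\delta=0$ and
$$\|f-P_\rho\|_{L^2}\le\varepsilon_\rho,\qquad \|f-P_\rho\|_Q\le\varepsilon_\rho/\rho .$$
At the finest scale $\rho_1\le\delta^a$, the cellwise quadratic Taylor polynomial $T$ satisfies $|\nabla^j(f-T)|\le C\rho_1^{3-j}$. Write
$$f=(f-T)+(T-P_{\rho_1})+\sum_{\rho_1\le\rho<\delta}(P_\rho-P_{2\rho}).$$
Differentiating a cubic polynomial on a $\rho$-cell increases its $L^2$ or supremum norm by a factor of at most $C/\rho$. Therefore
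$$\|\nabla^jf\|_{L^2}\le C\rho_1+C\sum_\rho\varepsilon_\rho\rho^{-j},\qquad \|\nabla f\|_Q\le C\rho_1+C\sum_\rho\varepsilon_\rho\rho^{-2}.$$
Since $a-d/2>5/2$, both geometric sums are dominated by the term $\rho=\delta$. ∎

### 3.5 The lower bound

Let $\xi$ be an isonormal Gaussian process on $L^2(Q)$. We use Sudakov's inequality [21, Chapter 3]: if $f_1,\dots,f_N$ are $\varepsilon$-separated in $L^2$, then $\mathbb E\max_k\xi(f_k)\ge c\varepsilon\sqrt{\log N}$.

**Proposition 8.** *For $d\ge1$ and $1\le L\le\infty$, we have $H(\mathcal F_{d,L},L^1,\varepsilon)\ge\varepsilon^{-\gamma(d,L)+o(1)}$.*

*Proof.* We use induction on $d$. Write $x=(x',x_d)$ and $\gamma'=\gamma(d-1,L-1)$, and let $\delta$ be small.

*Step 1: separated zero sets.* There is a finite set $\mathcal G\subseteq\mathcal F_{d-1,L-1}$ with at least two elements and
$$m:=\log|\mathcal G|\ge\delta^{-\gamma'+o(1)},$$
such that any two members differ by at least $\delta$ on a subset of $[0,1]^{d-1}$ of measure at least $q=\delta^{o(1)}$.

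If $d=1$ or $L=1$, take the constants $0$ and $\delta$, with $q=1$. Otherwise, induction gives $\exp(\delta^{-\gamma'+o(1)})$ functions that are $2\delta$-separated in $L^1$. For fixed $\kappa\in(0,1)$, Proposition 7 splits them into at most $\exp(\delta^{-(1-\kappa)\gamma'-o(1)})$ classes of $L^2$-diameter at most $\delta^{1-\kappa}$. Take the largest class. The Cauchy–Schwarz inequality shows that we may use $q=\delta^{2\kappa}$. Finally, let $\kappa$ tend to zero sufficiently slowly.

*Step 2: curved ridgelets.* Let $\psi\ne0$ be the $d$-th derivative of a smooth function with compact support in $(0,1)$. For $g\in\mathcal G$ and $\theta=(\theta',\theta_d)\in Q$, define
$$u_{g,\theta}(x)=g(x')+\langle\theta',x'\rangle+\theta_d-(d+2)(2x_d-1),\qquad f_{g,\theta}=\psi(u_{g,\theta}/\delta).$$
The function $u_{g,\theta}$ belongs to $\mathcal N_{L-1}$ and is bounded by $C$ on $[-1,2]^d$. Taylor's formula gives
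$$\psi(t/\delta)=\frac1{6\delta^3}\int_0^1\psi^{(4)}(z)\,\sigma(t-\delta z)\,dz .$$
Let $\mathcal K$ be the closed absolutely convex hull of the $f_{g,\theta}$, which is compact in $L^2$. Since $\mathcal F_{d,L}$ is convex and contains zero, we get
$$c\delta^3\mathcal K\subseteq\overline{\mathcal F_{d,L}-\mathcal F_{d,L}}.\tag{14}$$

For each $x'\in[0,1]^{d-1}$, the support of $f_{g,\theta}(x',\cdot)$ lies in $[0,1]$, and a change of $\theta$ only translates this function. Thus the Gram matrix of $(f_{g,\theta})_{g\in\mathcal G}$ does not depend on $\theta$. Each $g$ is $C$-Lipschitz on the unit cube by convexity. Together with Step 1, this gives
$$\|f_{g,\theta}\|_2^2\le C\delta,\qquad \|\nabla f_{g,\theta}\|_2^2\le C/\delta,\qquad \|f_{g,\theta}-f_{\tilde g,\theta}\|_2^2\ge cq\delta\quad(g\ne\tilde g).\tag{15}$$

Extend $h\in L^2(Q)$ by zero, and let $\hat h$ be its Fourier transform in $x_d$. Enlarge the range of $\theta$ to $\mathbb R^d$ and apply Plancherel's theorem, first in $\theta_d$ and then in $\theta'$. The function $g$ enters only through a factor $e^{\mathrm i\omega g(x')}$ of modulus one. We obtain
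$$\int_Q\langle f_{g,\theta},h\rangle^2d\theta\le C\int_{\mathbb R}\frac{\delta^2|\hat\psi(\delta\omega)|^2}{|\omega|^{d-1}}\,\|\hat h(\cdot,2(d+2)\omega)\|_2^2\,d\omega\le C\delta^{d+1}\|h\|_2^2.\tag{16}$$
The last step uses $|\hat\psi(\omega)|^2\le C|\omega|^{d-1}$.

*Step 3: an element of $\mathcal K$ correlated with the noise.* By (15) and Sudakov's inequality, $\mathbb E\max_g\xi(f_{g,\theta})\ge2W$, where $W=c\sqrt{q\delta m}$. Put $b=m/W$ and
$$\pi_{g,\theta}=\frac{e^{b\xi(f_{g,\theta})}}{\sum_{\tilde g}e^{b\xi(f_{\tilde g,\theta})}},\qquad X=\int_Q\sum_g\pi_{g,\theta}f_{g,\theta}\,d\theta\in\mathcal K .$$
Define the operator $T$ by $Th=\mathbb E[X\xi(h)]$. By Gaussian integration by parts, $T$ is $b$ times the covariance operator of $f_{g,\theta}$ under the weights $\pi_{\cdot,\theta}$, averaged over $\xi$ and $\theta$. In particular,
$$0\le T\le b\int_Q\sum_g\mathbb E[\pi_{g,\theta}]\,f_{g,\theta}\otimes f_{g,\theta}\,d\theta .\tag{17}$$
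The expectation $\mathbb E[\pi_{g,\theta}]$ depends only on $g$ and the Gram matrix, and hence not on $\theta$. Therefore (16) gives $\|T\|\le Cb\delta^{d+1}$. The Shannon entropy of $\pi_{\cdot,\theta}$ is at most $m$, so
$$\operatorname{tr}T=\int_Q\mathbb E\sum_g\pi_{g,\theta}\,\xi(f_{g,\theta})\,d\theta\ge2W-\frac mb=W .$$

Let $P$ be the orthogonal projection onto functions that are constant on $\rho$-cells, where $\rho$ is a scale comparable to a small multiple of $\sqrt q\,\delta$. By (15), (17) and Poincaré's inequality,
$$\operatorname{tr}((\mathrm{Id}-P)T)\le Cb\rho^2/\delta\le W/2 .$$
Thus $\operatorname{tr}(PT)\ge\frac12\operatorname{tr}T$.

*Step 4: reducing the norm.* Let $X=\sum_kX_k$ be the Wiener chaos expansion. Then
$$\mathbb E\|X_1\|_2^2=\operatorname{tr}T^2\le Cb\delta^{d+1}\operatorname{tr}T .$$
By Mehler's formula and convexity, $\sum_kt^kX_k\in\mathcal K$ almost surely for each $|t|\le1$.

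Bernstein's inequality gives $|p'(0)|\le2n\|p\|_{[-1/2,1/2]}$ for polynomials of degree at most $n$. By duality, there is a finitely supported signed measure $\nu$ on $[-1/2,1/2]$ with total variation at most $2n$ and $\int t^kd\nu=\mathbf 1_{\{k=1\}}$ for $0\le k\le n$. Hence
$$Y=\int\sum_kt^kX_k\,d\nu(t)\in2n\mathcal K$$
has first chaos $X_1$ and satisfies $\mathbb E\|Y-X_1\|_2^2\le Cn^24^{-n}$. Take $n=\lceil C\log(2/\delta)\rceil$. Since $b\operatorname{tr}T\ge m\ge\log2$, we get
$$\mathbb E\|Y\|_2^2\le Cb\delta^{d+1}\operatorname{tr}T .\tag{18}$$

*Step 5: counting.* Let $\zeta=\sum_I\xi(\varphi_I)\varphi_I$, where the $\varphi_I$ are the $L^2$-normalized indicators of the $\rho$-cells. Then
$$\mathbb E\langle Y,\zeta\rangle=\operatorname{tr}(PT),\qquad \mathbb E\|\zeta\|_Q\le C\rho^{-d/2}\sqrt{\log(2/\rho)} .$$
Set $\varepsilon=W/(4\mathbb E\|\zeta\|_Q)$, so that $\varepsilon\ge\delta^{(d+1-\gamma')/2+o(1)}$. Let $H_0=H(2n\mathcal K,L^1,\varepsilon)$.

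Cover $2n\mathcal K$ by $e^{H_0}$ closed subsets of $L^1$-diameter at most $\varepsilon$. Choose an element of least $L^2$ norm in each. Let $\tilde Y$ be the chosen element of the first subset containing $Y$. Then $\|\tilde Y\|_2\le\|Y\|_2$, and $\tilde Y$ takes at most $e^{H_0}$ values. The Cauchy–Schwarz inequality and the Gaussian maximal inequality give
$$\tfrac12\operatorname{tr}T\le\mathbb E\langle Y-\tilde Y,\zeta\rangle+\mathbb E\langle\tilde Y,\zeta\rangle\le\tfrac14W+C\big(\mathbb E\|Y\|_2^2\big)^{1/2}\sqrt{H_0+1}.$$
By (18),
$$H_0+1\ge\frac{cW}{b\delta^{d+1}}\ge cq\delta^{-d}.$$
Together with (14), this shows that $H(\mathcal F_{d,L},L^1,\delta^{a(d,L)+o(1)})\ge\delta^{-d+o(1)}$, as required. ∎

### 3.6 The entropy exponent

The two bounds now give the exponents for potentials, generators and Jacobians.

**Theorem 1.** *Let $d\ge1$, $1\le L\le\infty$ and $j\in\{0,1,2\}$. As $\varepsilon\to0$,*
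$$H(\mathcal F_{d,L},W^{j,2},\varepsilon)=\varepsilon^{-\gamma_j+o(1)},\qquad \gamma_j=\frac{2d}{d+7-2j-\gamma(d-1,L-1)} .$$
*The same formula holds for $\mathcal B_L$. Each exponent is smaller than $2$, increases strictly for $1\le L\le d$, and is constant for $d\le L\le\infty$.*

*Proof.* Put $a=a(d,L)$, so that $\gamma_j=d/(a-j)$. Proposition 7 gives the upper bounds, and Proposition 8 gives the lower bound for $j=0$.

For $j\ge1$, the unit ball of $W^{j,2}(Q)$ has $L^2$ entropy at most $Ct^{-d/j}$ at accuracy $t$ [22]. Hence, for small $\kappa>0$,
$$H(\mathcal F_{d,L},L^2,\delta^{a-j\kappa})\le H(\mathcal F_{d,L},W^{j,2},\delta^{a-j})+C\delta^{-d(1-\kappa)} .$$
The left side is $\delta^{-d(1-j\kappa/a)+o(1)}$. It dominates the last term because $j<a$. Letting $\kappa\to0$ proves the lower bound. Proposition 1 transfers all lower bounds to $\mathcal B_L$.

We have $\gamma_j<2$ because $\gamma(d-1,L-1)<2$. Finally, the recursion is strictly increasing in its argument and terminates after $\min\{d,L\}$ steps. Going from $L$ to $L+1$ replaces its innermost zero by $\gamma(d-L,1)>0$ if $L<d$, and changes nothing otherwise. ∎

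## 4 Consequences for learning the generator

### 4.1 The sample error

Let $Y_1,\dots,Y_n$ be independent samples from a target measure on $Q$, and let $Z_1,\dots,Z_n$ be independent and uniform on $Q$. In the error decomposition of [1], the empirical loss and the sample error are
$$\hat{\mathcal L}_n(G,D)=\frac1{2n}\sum_{k=1}^n\big[\log D(Y_k)+\log(1-D(G(Z_k)))\big],\qquad \Delta_S(n)=\sup_{G,D}\big|\hat{\mathcal L}_n(G,D)-\mathbb E\hat{\mathcal L}_n(G,D)\big| .$$

**Proposition 9.** *Let $G$ range over all $\nabla\phi$ with $\phi\in R\mathcal F_{d,\infty}$, where $R>0$. Let $D$ range over a uniformly Lipschitz class with values in a compact subinterval of $(0,1)$. Assume that its entropy for the supremum norm on each bounded set is $O(\varepsilon^{-\alpha})$ for some $\alpha<2$. Then*
$$\mathbb E\Delta_S(n)\le Cn^{-1/2},$$
*where $C$ depends only on $d$, $R$ and the discriminator class.*

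*Proof.* The generators are uniformly bounded on $Q$. By Proposition 7, their entropy for the supremum norm is at most $\varepsilon^{-\gamma_2-o(1)}$. Thus the classes $\{\log D\}$ and $\{\log(1-D\circ G)\}$ have entropy $O(\varepsilon^{-\alpha'})$ on $Q$ for some $\alpha'<2$. Symmetrization and Dudley's inequality [21, Chapter 11] bound the expected uniform deviation of a bounded class $\mathcal G$ by
$$Cn^{-1/2}\Big(1+\int_0^C\sqrt{H(\mathcal G,\|\cdot\|_Q,\varepsilon)}\,d\varepsilon\Big).$$
The integral is finite for both classes. ∎

Clipped ReLU networks with a fixed architecture and bounded weights are admissible discriminators. In [1], discriminators are set to zero outside $Q$. The proof covers this convention for generators that map $Q$ into itself.

### 4.2 Recovery from noisy evaluations

**Proposition 10.** *Suppose that we observe $(Z_k,\nabla\phi(Z_k)+\xi_k)$ for $k\le n$, where the $\xi_k$ are independent standard Gaussian vectors, independent of the $Z_k$. With $\gamma'=\gamma(d-1,L-1)$,*
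$$\inf_{\hat G}\sup_{\phi\in\mathcal F_{d,L}}\mathbb E\|\hat G-\nabla\phi\|_{L^2}^2=n^{-\frac{d+5-\gamma'}{2d+5-\gamma'}+o(1)} .$$

*Proof.* By Theorem 1 and Poincaré's inequality, the gradients have $L^2$ entropy $H(\varepsilon)=\varepsilon^{-\gamma_1+o(1)}$. Put $\varepsilon=n^{-1/(2+\gamma_1)}$. Since the class is uniformly bounded, least squares over an $\varepsilon$-net has risk at most $C(\varepsilon^2+(1+H(\varepsilon))/n)$.

For the converse, we follow Yang and Barron [23]. Comparison with the uniform mixture over the net shows that, under any prior, the data carry mutual information at most $H(\varepsilon)+n\varepsilon^2/2$ about $\phi$. For fixed $\kappa>0$, there is an $\varepsilon^{1+\kappa}$-separated set whose logarithmic size is of larger order. Fano's inequality bounds the risk below by $c\varepsilon^{2+2\kappa}$. Finally, $2/(2+\gamma_1)=(d+5-\gamma')/(2d+5-\gamma')$. ∎

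## 5 Conclusion

With cubic activation, the sign constraint that makes a network convex also controls its capacity. A bound on the output alone keeps the entropy exponents of the potential and its first two derivatives below $2$ in every dimension. These exponents are given by a finite continued fraction, which gains one level per hidden layer until the depth reaches the dimension.

The results concern fixed $d$, and our constants grow rapidly with it. They do not cover the whole penalized class of [1], whose weights are unrestricted in both sign and size. The small sample error also has a price: since $\gamma(d,L)<d/2$, the class does not approximate every convex potential, and the generator error must be assessed for the target at hand. It remains open to determine the factor $\varepsilon^{o(1)}$ in Theorem 1.
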